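\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\A}{\mathbf{A}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1.}}

\title[One-time boundary observation and impulsive controllability]
{One-time boundary observation and impulsive controllability for the heat equation with dynamic boundary conditions: the role of analyticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
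We consider the heat equation with dynamic boundary conditions, with or without surface diffusion, in a bounded smooth domain of $\R^N$, $N\ge2$. We prove that a nonzero solution can vanish on an open part of the boundary at one positive time only if this part is real analytic on a dense open subset. The same holds under Neumann and constant Robin conditions, and for the flux under Dirichlet conditions. Hence, if the boundary is nowhere analytic, which is the generic case, a single impulse on any open part of the boundary controls the dynamic system approximately in any time.

Without surface diffusion we prove two further results. If the boundary is analytic, controllability fails when the impulse is close to the final time, even if it acts on the whole boundary. On the other hand, every smooth domain can be modified inside an arbitrarily small ball so that a logarithmic convexity estimate holds with an observation on the whole boundary at one time. On these domains we bound the cost of an impulse acting on the whole boundary.
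\end{abstract}

\maketitle

\section{Introduction and main results}

An impulse control changes the state of a system at one instant and then lets it evolve freely. For the heat equation, such a control is usually applied inside the domain. Dynamic boundary conditions offer another possibility. They describe a body wrapped in a thin layer that stores heat, so the boundary temperature is a component of the state, and one may heat this layer abruptly without touching the interior. We ask how much can be achieved by doing so once.

Throughout, $\Omega\subset\R^N$, $N\ge2$, is a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer unit normal $\nu$. The set $\gamma\subset\Gamma$ is nonempty and relatively open, and $\delta\ge0$ is a constant. The controlled system is
\begin{equation}\label{control}
\left\{\begin{aligned}
&\partial_t\psi-\Delta\psi=0&&\text{in }\Omega\times\big((0,T)\setminus\{\tau\}\big),\\
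&\partial_t\psi_\Gamma-\delta\Delta_\Gamma\psi_\Gamma+\partial_\nu\psi=0,\quad\psi_\Gamma=\psi_{|\Gamma}&&\text{on }\Gamma\times\big((0,T)\setminus\{\tau\}\big),\\
&\psi(\cdot,\tau)=\psi(\cdot,\tau^-)&&\text{in }\Omega,\\
&\psi_\Gamma(\cdot,\tau)=\psi_\Gamma(\cdot,\tau^-)+\mathbf 1_\gamma h&&\text{on }\Gamma,\\
&(\psi,\psi_\Gamma)(\cdot,0)=\Psi^0.
\end{aligned}\right.
\end{equation}
Here $\tau\in(0,T)$, the control is $h\in L^2(\gamma)$, and $\Psi^0$ belongs to the real space $\LL=L^2(\Omega)\times L^2(\Gamma)$, whose norm is denoted by $\|\cdot\|$. By duality, the approximate controllability of \eqref{control} is a question about the solutions $U=(u,u_\Gamma)$ of
\begin{equation}\label{free}
\left\{\begin{aligned}
&\partial_tu-\Delta u=0&&\text{in }\Omega\times(0,\infty),\\
&\partial_tu_\Gamma-\delta\Delta_\Gamma u_\Gamma+\partial_\nu u=0,\quad u_\Gamma=u_{|\Gamma}&&\text{on }\Gamma\times(0,\infty),\\
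&U(\cdot,0)=U^0\in\LL.
\end{aligned}\right.
\end{equation}
Namely, does the temperature on $\gamma$ at a single instant determine the solution?

For an interior open set $\omega$ in place of $\gamma$, the subject is well developed. Uniqueness at one time goes back to Lin \cite{Lin}. Its quantitative form is the logarithmic convexity estimate
\begin{equation}\label{interior}
\|U(\cdot,T)\|\le\big(C\e^{K/T}\|u(\cdot,T)\|_{L^2(\omega)}\big)^\beta\|U^0\|^{1-\beta};
\end{equation}
see \cite{PW,AEWZ,PWX,BP} for static boundary conditions. Chorfi, El Guermai, Maniar and Zouhair proved \eqref{interior} for dynamic conditions, on an interval in \cite{CGMZ1} and in higher dimensions with surface diffusion in \cite{CGMZ2,CGMZ3}. They deduced approximate controllability by one interior impulse, with a bound on the cost. The paper \cite{CGMZ1} is our starting point.

The boundary results known to us observe the solution over many instants, typically a time interval or a set of times of positive measure \cite{LR,AEWZ,CGKM,CLL}. There is a good reason for this. On an interval, the boundary temperature at one time consists of two numbers. On a ball, it gives one number for each spherical harmonic, whereas each harmonic carries infinitely many modes. Chen, Liu and Liu \cite{CLL} point out that cancellations between different eigenvalues rule out a general boundary spectral inequality at a fixed time. One would also not expect a function of $N-1$ variables to determine initial data that depend on $N$ variables.

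Our main result shows that these examples are exceptional.

\begin{theorem}\label{thmA}
Let $\delta\ge0$ and $T>0$. Suppose that a nonzero solution of \eqref{free} satisfies $u(\cdot,T)=0$ on $\gamma$. Then $\Gamma$ is real analytic near every point of a dense open subset of $\gamma$.

The conclusion also holds if there is a nonzero solution of the heat equation in $\Omega\times(0,\infty)$, with initial datum in $L^2(\Omega)$, such that either
\begin{itemize}
\item[(R)] $\partial_\nu u+au=0$ on $\Gamma\times(0,\infty)$ for a constant $a\in\R$, and $u(\cdot,T)=0$ on $\gamma$; or
\item[(D)] $u=0$ on $\Gamma\times(0,\infty)$, and $\partial_\nu u(\cdot,T)=0$ on $\gamma$.
\end{itemize}
\end{theorem}

We call $\gamma$ \emph{nowhere analytic} if none of its points has a neighborhood in which $\Gamma$ is real analytic. In that case $\gamma\times\{T\}$, which has codimension two in space-time, is a set of uniqueness. The next result shows that uniqueness fails on analytic domains even when they have no symmetry.

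\begin{theorem}\label{thmB}
Let $\delta=0$ and let $\Gamma$ be real analytic. There is $T_0>0$ such that, for every $T\in(0,T_0]$, the data $U^0\in\LL$ for which $u(\cdot,T)=0$ on all of $\Gamma$ form an infinite-dimensional space.
\end{theorem}

Finally, a small change of the boundary restores an estimate like \eqref{interior}.

\begin{theorem}\label{thmC}
Let $\delta=0$ and $p>1$. Let $\Omega_0\subset\R^N$ be a bounded smooth domain and $B$ a ball centered on $\partial\Omega_0$. There is a bounded smooth domain $\Omega$, with $\Omega\setminus B=\Omega_0\setminus B$, that has the following property. For every $\beta\in(0,1)$ there are $C,K>0$ such that
\begin{equation}\label{logconv}
\|U(\cdot,T)\|\le\big(C\e^{K/T^p}\|u(\cdot,T)\|_{L^2(\Gamma)}\big)^\beta\|U^0\|^{1-\beta}
\end{equation}
for all $T>0$ and all solutions of \eqref{free}.
\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
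\item By Theorem \ref{thmA}, one impulse on a nowhere analytic $\gamma$, however small, controls \eqref{control} approximately. The consequences of the three theorems for control are stated in Theorem \ref{thmD}.
\item A generic smooth boundary is nowhere analytic, and explicit examples are easy to give (Remark \ref{generic}).
\item If $\gamma$ is nowhere analytic, the traces on $\gamma$ of the eigenfunctions of \eqref{free} are linearly independent, even for infinite sums whose coefficients decay exponentially in the eigenvalue. The same is true for the traces of the Neumann eigenfunctions and for the normal derivatives of the Dirichlet eigenfunctions.
\end{itemize}
\end{remark}

To prove Theorem \ref{thmA}, we regard $\gamma$ as a free boundary. The function $v=u(\cdot,T)$ satisfies both $v=0$ and $\partial_\nu v=-\partial_tu(\cdot,T)$ on $\gamma$. Where $\partial_tu\ne0$, this makes $\gamma$ one derivative smoother than $\partial_tu$, while $\partial_tu$ is as smooth as $\gamma$. We use the hodograph transform of Kinderlehrer, Nirenberg and Spruck \cite{KN,KNS}. Deducing uniqueness from free boundary regularity is an idea known from the Pompeiu problem \cite{Wi} and from scattering theory \cite{CV,SS}. In those problems the data are regular across the boundary. Here $\partial_tu$ is itself an unknown, defined on one side only. Its equation involves $\partial_t^2u$, and so on, so the elliptic system is infinite. Lemma \ref{analytic} closes it by using holomorphy in time. Other generic uniqueness results in control theory have been obtained by perturbing the domain, see for instance \cite{LZ,Bo}. Theorem \ref{thmA} gives an explicit condition instead.

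Section \ref{sec2} fixes the functional setting. Theorems \ref{thmA}, \ref{thmB} and \ref{thmC} are proved, independently of one another, in Sections \ref{sec3}, \ref{sec4} and \ref{sec5}. Section \ref{sec6} treats the control problem, and Section \ref{sec7} lists some remaining questions.

\section{Wellposedness of the system}\label{sec2}

We write $U=(u,u_\Gamma)$ for the elements of $\LL$. The quadratic form
\[
\int_\Omega|\nabla u|^2\dd x+\delta\int_\Gamma|\nabla_\Gamma u_\Gamma|^2\dd S,\qquad u\in H^1(\Omega),\quad u_\Gamma=u_{|\Gamma},\quad\delta u_\Gamma\in H^1(\Gamma),
\]
is closed, and its domain is densely and compactly embedded in $\LL$. It defines the nonpositive self-adjoint operator
\[
\A U=(\Delta u,\ \delta\Delta_\Gamma u_\Gamma-\partial_\nu u);
\]
see \cite{MMS} for the case $\delta>0$. We denote by $\Phi_j=(\phi_j,\phi_{j|\Gamma})$ an orthonormal basis of eigenvectors, with $-\A\Phi_j=\lambda_j\Phi_j$. The solution of \eqref{free} is $\e^{t\A}U^0$, and the mild solution $\Psi=(\psi,\psi_\Gamma)$ of \eqref{control} satisfies
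\begin{equation}\label{mild}
\Psi(\cdot,T)=\e^{T\A}\Psi^0+\e^{(T-\tau)\A}(0,\mathbf 1_\gamma h).
\end{equation}

\begin{proposition}\label{basic}
For $k\ge1$ and $U\in D(\A^k)$,
\begin{equation}\label{reg}
\|u\|_{H^k(\Omega)}\le C_k\|(I-\A)^kU\|.
\end{equation}
If $U$ solves \eqref{free}, then $t\mapsto u(\cdot,t)$ extends holomorphically to $\{\operatorname{Re}t>0\}$ with values in $C^k(\overline\Omega)$, for every $k$. If moreover $u=0$ on $\gamma\times(0,\infty)$, then $U^0=0$.
\end{proposition}

\begin{proof}
For $k=1$, \eqref{reg} follows from the definition of the form. Let $U\in D(\A^{k+1})$. By induction, $u$ and $f=\Delta u$ lie in $H^k(\Omega)$, and $\delta\Delta_\Gamma u_\Gamma-\partial_\nu u=f_{|\Gamma}$. If $\delta=0$, regularity for the Neumann problem gives $u\in H^{k+1}(\Omega)$. If $\delta>0$, then $\partial_\nu u\in H^{k-3/2}(\Gamma)$ gives $u_\Gamma\in H^{k+1/2}(\Gamma)$, and we use regularity for the Dirichlet problem. This proves \eqref{reg}. Holomorphy follows from the spectral theorem.

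If $u=0$ on $\gamma\times(0,\infty)$, then by uniqueness of Dirichlet series the component $\phi$ of $U^0$ in each eigenspace vanishes on $\gamma$. The boundary condition gives $\partial_\nu\phi=0$ on $\gamma$. The extension of $\phi$ by zero across $\gamma$ therefore solves a Helmholtz equation. It is analytic, hence zero.
\end{proof}

The last two assertions hold, with the same proof, for the boundary conditions in (R) and (D). In case (D), one assumes that $\partial_\nu u$ vanishes on $\gamma\times(0,\infty)$.

\section{Unique continuation from the boundary at one time}\label{sec3}

We write $y=(y',y_N)$, and $\nabla'$, $\Delta'$ act on $y'$. Fix the integer $m=N$, so that $H^m$ is an algebra. In this section $\|\cdot\|_j$ is the norm of $H^j(\R^N_+)$, and $|\cdot|_j$ is the $H^j(\R^{N-1})$ norm of the trace on $\{y_N=0\}$.

The following lemma adapts the method of nested domains \cite{MN,Fr} to systems that contain time derivatives and their values at a fixed time.

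\begin{lemma}\label{analytic}
Let $Z(y,t)$ be a vector-valued function, smooth near $(0,0)$ in $\{y_N\ge0\}\times\C$ and holomorphic in $t$. Put
\[
V=(Z,\nabla Z,\partial_tZ,\partial_t\nabla Z,\partial_t^2Z),\qquad Y(y,t)=\big(\nabla^2Z(y,t),V(y,t),V(y,0)\big).
\]
Suppose that $F(Y)=0$ for $y_N\ge0$ and $G(Y)=0$ for $y_N=0$, where the vector-valued maps $F$ and $G$ are holomorphic near $Y(0,0)$. Let $\mathcal L$ and $\mathcal B$ be the second order operators with constant coefficients obtained by differentiating $F$ and $G$ at $Y(0,0)$ with respect to the argument $\nabla^2Z$. Assume that
\begin{equation}\label{ell}
\|z\|_{m+2}\le C\big(\|\mathcal Lz\|_m+|\mathcal Bz|_{m-1/2}+\|z\|_{m+1}\big)
\end{equation}
for all $z\in C^\infty(\overline{\R^N_+})$ that vanish for $|y|\ge1$. Then $y'\mapsto Z((y',0),0)$ is real analytic near $0$.
\end{lemma}

\begin{proof}
We use two small parameters $r,\rho\in(0,1)$ and an integer $n$. The constants $C$ depend on none of them, and the constants $C_r$ may depend on $r$.

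\step{1} For $|y|\le1$, $y_N\ge0$ and $|t|\le1$, set
\[
\tilde Z(y,t)=r^{-2}Z(ry,rt),\qquad X(y,t)=Y(ry,rt)-Y(0,0)=(X',X'').
\]
Here $X'=\nabla^2\tilde Z-\nabla^2Z(0,0)$. Up to an additive constant and a factor $1$, $r$ or $r^2$, each component of $X''$ is a component of $\tilde Z$, $\nabla\tilde Z$, $\partial_t\tilde Z$, $\partial_t\nabla\tilde Z$ or $\partial_t^2\tilde Z$, evaluated at $(y,t)$ or at $(y,0)$.

From now on $\partial^\alpha$ denotes a derivative in $y'$ only. Expanding $F$ and $G$, we obtain for $|\alpha|\ge1$
\begin{equation}\label{lin}
\mathcal L\partial^\alpha\tilde Z=\partial^\alpha f_1\quad(y_N\ge0),\qquad\mathcal B\partial^\alpha\tilde Z=\partial^\alpha f_2\quad(y_N=0).
\end{equation}
The function $f=(f_1,f_2)$ is defined on the whole half-ball by $f=LX''+R(X)$, where $L$ is linear and $R$ is a convergent power series without terms of degree $0$ or $1$. Neither $L$ nor $R$ depends on $r$.

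\step{2} Let $B_s^+=\{|y|<s,\ y_N>0\}$, and define
\[
\|g\|_{i,s}=\sup_{|t|<s}\|g(\cdot,t)\|_{H^i(B_s^+)},\qquad
[g]_{i,k}=\frac{\rho^k}{k!}\sup_{1/2\le s<1}(1-s)^k\max_{|\alpha|=k}\|\partial^\alpha g\|_{i,s}.
\]
Put $\mathcal N(g)=\sum_{k=0}^n[g]_{m,k}$. The Leibniz rule gives $\mathcal N(g_1g_2)\le C\mathcal N(g_1)\mathcal N(g_2)$. Summing the power series, we find $c_0>0$, independent of $r,\rho,n$, such that
\begin{equation}\label{quad}
\mathcal N(R(X))\le C\mathcal N(X)^2\qquad\text{if }\mathcal N(X)\le c_0.
\end{equation}

Let $|\alpha|=k\ge m+2$, $s\in[1/2,1)$, $d=1-s$ and $s'=s+d/k$. For $0\le j\le i\le m+2$,
\begin{equation}\label{shift}
\frac{(\rho d)^k}{k!}\Big(\frac kd\Big)^j\|\partial^\alpha g\|_{i-j,s'}\le C\rho^j[g]_{i,k-j}.
\end{equation}
To see this, move $j$ of the derivatives in $\partial^\alpha$ into the Sobolev norm, and use $(1-1/k)^{-k}\le4$ and $k^j(k-j)!\le Ck!$.

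Set $a_k=[\tilde Z]_{m+2,k}$. By Cauchy's inequality in $t$, each time derivative costs a factor $Ck/d$ in passing from $s'$ to $s$. Thus \eqref{shift} yields
\begin{equation}\label{Xk}
[X']_{m,k}\le Ca_k,\qquad[X'']_{m,k}\le C(\rho a_{k-1}+\rho^2a_{k-2})\qquad(k\ge m+2).
\end{equation}

\step{3} Choose $\chi(y)$ equal to $1$ for $|y|\le s$, supported in $\{|y|<s'\}$, with $|\nabla^j\chi|\le C(k/d)^j$ for $j\le m+2$. Apply \eqref{ell} to $\chi\partial^\alpha\tilde Z(\cdot,t)$. By \eqref{lin} and the trace theorem,
\[
\|\partial^\alpha\tilde Z\|_{m+2,s}\le C\sum_{j=0}^m\Big(\frac kd\Big)^j\|\partial^\alpha f\|_{m-j,s'}+C\sum_{j=1}^{m+2}\Big(\frac kd\Big)^j\|\partial^\alpha\tilde Z\|_{m+2-j,s'}.
\]
With \eqref{shift}, this becomes
\begin{equation}\label{ak}
a_k\le C\sum_{j=0}^m\rho^j[f]_{m,k-j}+C\sum_{j=1}^{m+2}\rho^ja_{k-j}\qquad(k\ge m+2).
\end{equation}

\step{4} Since $Z$ is smooth, we have $[X]_{m,0}\le Cr$, $a_0\le C_r$, and $a_k+[X]_{m,k}\le C_r\rho$ for $1\le k\le m+1$. Let $S_n=a_1+\dots+a_n$. From \eqref{Xk},
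\[
\sum_{k=1}^n[X'']_{m,k}\le C_r\rho+C\rho S_n,\qquad\mathcal N(X)\le C(r+C_r\rho+S_n).
\]
As long as the last bound is at most $c_0$, summing \eqref{ak} and using \eqref{quad} gives
\[
S_n\le C_r\rho+C\rho S_n+C(r+C_r\rho+S_n)^2.
\]
Fix $r$ small, and then $\rho_0\le r$ with $C_r\rho_0\le r^2$. For $\rho\le\rho_0$, the inequality $S_n\le r$ implies $S_n\le Cr^2\le r/2$. Now $S_n$ is a polynomial in $\rho$ that vanishes at $\rho=0$. By continuity, $S_n\le r$ at $\rho=\rho_0$, for every $n$. Therefore
\[
\|\partial^\alpha\tilde Z\|_{m+2,1/2}\le|\alpha|!\,(2/\rho_0)^{|\alpha|}\qquad(|\alpha|\ge1),
\]
and the Sobolev embedding finishes the proof.
\end{proof}

To check \eqref{ell}, we use three estimates for scalar functions $z$ supported in the unit ball:
\begin{align}
\|z\|_{m+2}&\le C\big(\|\Delta z\|_m+|\nabla'\partial_Nz|_{m-1/2}+\|z\|_{m+1}\big),\label{Neu}\\
\|z\|_{m+2}&\le C\big(\|\Delta z\|_m+|\Delta'z|_{m-1/2}+\|z\|_{m+1}\big),\label{Dir}\\
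\|z\|_{m+2}&\le C\big(\|\Delta^2z\|_{m-2}+|\Delta'z|_{m-1/2}+|\nabla'\partial_Nz|_{m-1/2}+\|z\|_{m+1}\big).\label{Bih}
\end{align}
They are the classical estimates for the Neumann, Dirichlet and clamped plate problems \cite{ADN}. Indeed, up to $C\|z\|_{m+1}$, the quantity $|\nabla'\partial_Nz|_{m-1/2}$ controls $|\partial_Nz|_{m+1/2}$, and $|\Delta'z|_{m-1/2}$ controls $|z|_{m+3/2}$.

\begin{proof}[Proof of Theorem \ref{thmA}]
The set of points near which $\Gamma$ is analytic is open, and the hypothesis passes to every nonempty open subset of $\gamma$. So it suffices to find one such point in $\gamma$.

\step{1} \emph{A nondegenerate point.} Let $\mathcal Tu$ denote $u_{|\gamma}$, or $-\partial_\nu u_{|\gamma}$ in case (D). If $\mathcal T\partial_t^ju(\cdot,T)=0$ for all $j$, then $\mathcal Tu$ vanishes at all times, which contradicts Proposition \ref{basic}. Let $j\ge1$ be the first index for which $\mathcal T\partial_t^ju(\cdot,T)\not\equiv0$. Replace $u$ by a real multiple of $\partial_t^{j-1}u(\cdot,T+t)$. After a rigid motion, we have $0\in\gamma$ and $\nu(0)=-e_N$. The function $u$ is smooth up to $\Gamma$, is holomorphic in $t$ near $0$, and satisfies the same equation and boundary condition. Moreover, with
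\[
v=u(\cdot,0),\qquad f=\partial_tu(\cdot,0)=\Delta v,
\]
we have $\mathcal Tv=0$ on $\gamma$ and $(\mathcal Tf)(0)=1$.

\step{2} \emph{The hodograph transform.} In each case we shall choose a real smooth function $\sigma$ on $\overline\Omega$ with $\sigma=0$ on $\gamma$ and $\nabla\sigma(0)=e_N$. The map $x\mapsto y=(x',\sigma(x))$ is then a diffeomorphism between neighborhoods of $0$ in $\overline\Omega$ and in $\{y_N\ge0\}$. Write its inverse as $x=(y',q(y))$. Then $\nabla q(0)=e_N$, and $\Gamma$ is locally the graph of $q(y',0)$. We must show that this function is analytic.

The derivatives in $x$ and the normal become
\[
D_i=\partial_i-\frac{\partial_iq}{\partial_Nq}\partial_N\quad(i<N),\qquad D_N=\frac1{\partial_Nq}\partial_N,\qquad\nu=\frac{(\nabla'q,-1)}{\sqrt{1+|\nabla'q|^2}}.
\]
Put $\Delta_q=\sum_iD_i^2$. For any function $g(y)$, the expression $D_iD_jg$ is linear in $(\nabla^2g,\nabla^2q)$, with coefficients analytic in $(\nabla g,\nabla q)$. With the coefficients frozen at the origin, it equals
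\begin{equation}\label{frozen}
\partial_i\partial_jg-\partial_Ng(0)\,\partial_i\partial_jq.
\end{equation}
The expression $\Delta_\Gamma g$ has the same structure and freezes to $\Delta'g$.

The function $w(y,t)=u(y',q(y),t)$ satisfies
\begin{equation}\label{w}
\Delta_qw=\partial_tw.
\end{equation}
We regard $q$ as a function of $(y,t)$ that is constant in $t$. Before using Lemma \ref{analytic}, we apply $\nabla'$ to each boundary condition of first order in $y$, and $\Delta'$ to each boundary condition of order zero.

\step{3} \emph{Dynamic conditions.} Since $v=0$ on $\gamma$, also $\Delta_\Gamma v=0$ there, and so $\partial_\nu v=-f$ on $\gamma$. We may therefore take $\sigma=v$. In the new variables $v=y_N$, and
\begin{equation}\label{qdyn}
\Delta_qy_N=\partial_tw(y,0),\qquad\sqrt{1+|\nabla'q|^2}=\partial_Nq\;\partial_tw(y,0)\quad\text{on }\{y_N=0\}.
\end{equation}
We add \eqref{w} and the condition $\partial_tw-\delta\Delta_\Gamma w+\nu\cdot Dw=0$ on $\{y_N=0\}$. This system for $Z=(q,w)$ has the form required in Lemma \ref{analytic}. By \eqref{frozen}, and up to signs,
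\[
\mathcal Lz=(\Delta z_1,\ \Delta z_2+Pz_1),\qquad
\mathcal Bz=\begin{cases}(\nabla'\partial_Nz_1,\ \nabla'\partial_Nz_2+P'z_1)&\text{if }\delta=0,\\(\nabla'\partial_Nz_1,\ \delta\Delta'z_2)&\text{if }\delta>0,\end{cases}
\]
where $P$ and $P'$ are second order operators. We estimate $z_1$ by \eqref{Neu}, and then $z_2$ by \eqref{Neu} or \eqref{Dir}. This proves \eqref{ell}, and Lemma \ref{analytic} applies.

\step{4} \emph{Case} (R). Now $v$ and $\nabla v$ vanish on $\gamma$, so $\nabla^2v=f\,\nu\otimes\nu$ there. Take $\sigma=\partial_{x_N}v$. Then $\Delta\sigma=\partial_{x_N}f$ in $\Omega$ and $\partial_{x_N}\sigma=\nu_N^2f$ on $\gamma$. Thus \eqref{qdyn} is replaced by
\[
\Delta_qy_N=D_N\partial_tw(y,0),\qquad1+|\nabla'q|^2=\partial_Nq\;\partial_tw(y,0)\quad\text{on }\{y_N=0\}.
\]
The boundary condition for $w$ is $\nu\cdot Dw+aw=0$. The operators $\mathcal L$ and $\mathcal B$ have the same form as in Step 3 with $\delta=0$, and Lemma \ref{analytic} applies again.

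\step{5} \emph{Case} (D). Here $f=0$ on $\Gamma$, and we take $\sigma=f$. As in Step 4, $\nabla^2v=f\,\nu\otimes\nu=0$ on $\gamma$. Hence $\nabla^3v=(\partial_\nu f)\,\nu\otimes\nu\otimes\nu$ on $\gamma$. The function $b=\partial_{x_N}^2v$ thus satisfies $\Delta b=\partial_{x_N}^2f$ in $\Omega$, while $b=0$ and $\partial_{x_N}b=\nu_N^2\,\partial_{x_N}f$ on $\gamma$.

Expressing $b$ in the variables $y$, we find that $Z=(q,w,b)$ satisfies \eqref{w} and
\begin{gather*}
\Delta_qy_N=\partial_t^2w(y,0),\qquad\Delta_qb=D_N^2y_N,\\
w=b=0,\qquad(1+|\nabla'q|^2)\,\partial_Nb=1\qquad\text{on }\{y_N=0\}.
\end{gather*}
Since $\partial_Nw(0,0)=0$ and $\partial_Nb(0)=1$, we have, up to signs,
\[
\mathcal Lz=(\Delta z_1,\ \Delta z_2,\ \Delta z_3-\Delta'z_1),\qquad\mathcal Bz=(\Delta'z_2,\ \Delta'z_3,\ \nabla'\partial_Nz_3).
\]
The identity $\Delta^2z_3=\Delta(\Delta z_3-\Delta'z_1)+\Delta'\Delta z_1$ and \eqref{Bih} give the estimate of $z_3$. The third component of $\mathcal Lz$ then controls $\|\Delta'z_1\|_m$, and hence $|\Delta'z_1|_{m-1/2}$. Finally, \eqref{Dir} gives the estimates of $z_1$ and $z_2$. So \eqref{ell} holds, and Lemma \ref{analytic} concludes the proof.
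\end{proof}

\section{Failure of uniqueness on analytic domains}\label{sec4}

We solve the heat equation forward in time and the boundary equation backward, starting from the value zero at time $T$. The backward problem loses one tangential derivative. As in Ovsyannikov's method \cite{Ov}, we compensate for this with a radius of analyticity that depends on time. Analyticity is measured by tangential vector fields, following Komatsu \cite{Ko}.

\begin{proof}[Proof of Theorem \ref{thmB}]
Let $T\le1$ be small and put $\rho=T^{2/3}$. All constants are independent of $T$.

\step{1} \emph{The norms.} Let $-\Delta\varphi=1$ in $\Omega$ and $\varphi=0$ on $\Gamma$. Then $\varphi$ is analytic in a neighborhood of $\overline\Omega$ \cite{MN}, and $\nabla\varphi\ne0$ on $\Gamma$ by Hopf's lemma. Enumerate the vector fields $\partial_i\varphi\,\partial_j-\partial_j\varphi\,\partial_i$ as $X_1,X_2,\dots$. They are tangent to $\Gamma$ and span its tangent spaces. For a word $I=(i_1,\dots,i_k)$, write $X^I=X_{i_1}\cdots X_{i_k}$. If $Y$ is a Sobolev space on $\Omega$ or on $\Gamma$, set
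\[
[g]_{Y,k}=\frac{\rho^k}{k!}\max_{|I|=k}\big\|\e^{kt/T}X^Ig\big\|_{L^2(0,T;Y)},\qquad\mathcal N_Y(g)=\sum_{k\ge0}[g]_{Y,k}.
\]

Let $P$ be $\Delta$ or $\partial_\nu=-|\nabla\varphi|^{-1}\nabla\varphi\cdot\nabla$. Then $X^IP=\sum_JP_JX^{I\setminus J}$, where $J$ runs over the subwords of $I$ and $P_J$ is the corresponding iterated commutator of the fields with $P$. A commutation does not raise the order, and it differentiates the coefficients of the operator at most once. Cauchy's inequality on $l$ nested complex neighborhoods therefore bounds the coefficients of $P_J$, for $|J|=l$, by $C^{l+1}l!$ in $C^1$. This holds on $\overline\Omega$ for $\Delta$, and near $\Gamma$ for $\partial_\nu$. There are $\binom kl$ subwords of length $l$, so for $|I|=k$
\begin{equation}\label{comm}
\frac{\rho^k}{k!}\big\|\e^{kt/T}[X^I,P]g\big\|_{L^2(0,T;Y')}\le\sum_{l=1}^k(C\rho)^l[g]_{Y,k-l}.
\end{equation}
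For $P=\Delta$ we may take $(Y,Y')=(H^j(\Omega),H^{j-2}(\Omega))$ with $j=1,2$. For $P=\partial_\nu$ we take $(Y,Y')=(H^2(\Omega),H^{1/2}(\Gamma))$. In particular,
\begin{equation}\label{B1}
\mathcal N_{H^{1/2}(\Gamma)}(\partial_\nu g)\le C\mathcal N_{H^2(\Omega)}(g).
\end{equation}
Let $\mathcal P$ be the Banach space defined by the norm $\mathcal N_{H^{1/2}(\Gamma)}$. Its elements belong to $L^2(0,T;H^j(\Gamma))$ for every $j$.

\step{2} \emph{Harmonic extension and backward integration.} Let $\mathcal E$ denote harmonic extension, and let $g\in L^2(0,T;H^j(\Gamma))$ for all $j$. The function $X^I\mathcal Eg$ has trace $X^Ig$ and Laplacian $-[X^I,\Delta]\mathcal Eg$. We apply the estimate for the Dirichlet problem, sum over $k\le n$, and absorb the commutators by \eqref{comm}. Letting $n\to\infty$, we get
\begin{equation}\label{B2}
\mathcal N_{H^j(\Omega)}(\mathcal Eg)\le C\mathcal N_{H^{j-1/2}(\Gamma)}(g),\qquad j=1,2.
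\end{equation}

Let $\mathcal Jg(t)=\int_t^Tg(s)\dd s$. By Young's inequality,
\[
\|\e^{kt/T}\mathcal Jg\|_{L^2(0,T;Y)}\le\frac T{\max(k,1)}\|\e^{kt/T}g\|_{L^2(0,T;Y)}.
\]
Also $\|g\|_{H^{3/2}(\Gamma)}\le C\|g\|_{H^{1/2}(\Gamma)}+C\max_i\|X_ig\|_{H^{1/2}(\Gamma)}$. Hence
\[
[\mathcal Jg]_{H^{3/2}(\Gamma),k}\le CT[g]_{H^{1/2}(\Gamma),k}+\frac{CT}\rho[g]_{H^{1/2}(\Gamma),k+1},
\]
and so
\begin{equation}\label{B3}
\mathcal N_{H^{3/2}(\Gamma)}(\mathcal Jg)\le CT^{1/3}\mathcal N_{H^{1/2}(\Gamma)}(g).
\end{equation}

\step{3} \emph{The forward problem.} Let $v=\mathcal SF$ solve $\partial_tv-\Delta v=F$ with zero initial and Dirichlet data. Expanding in eigenfunctions of the Dirichlet Laplacian $\Delta_D$, we find
\begin{equation}\label{maxreg}
\|v\|_{L^2(0,T;H^2(\Omega))}\le C\|\min(1,-T\Delta_D)F\|_{L^2(0,T;L^2(\Omega))}.
\end{equation}
The contractions $\min(1,-T\Delta_D)$ tend to zero strongly as $T\to0$. By compactness, they tend to zero in norm from $H^1(\Omega)$ to $L^2(\Omega)$. Thus $[v]_{H^2,0}\le o(1)[F]_{H^1,0}$.

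Suppose that $F\in L^2(0,T;H^j(\Omega))$ for every $j$. For $|I|=k\ge1$, the function $z=\e^{kt/T}X^Iv$ has zero initial and Dirichlet data, and
\[
\partial_tz-\Delta z=\e^{kt/T}\big(X^IF+[X^I,\Delta]v\big)+\frac kTz.
\]
We estimate the right side in $L^2$. In $X^IF$ we absorb one field into the $H^1$ norm, and in $z$ we absorb two fields into the $H^2$ norm. For $k\ge2$, \eqref{maxreg} and \eqref{comm} give
\[
[v]_{H^2,k}\le C\rho[F]_{H^1,k-1}+C\sum_{l=1}^k(C\rho)^l[v]_{H^2,k-l}+\frac{C\rho^2}T[v]_{H^2,k-2}.
\]
For $k=1$ we argue without the weight, which lies between $1$ and $\e$, and the last term is absent. These computations are legitimate when $F$ is smooth and vanishes near $t=0$, because $v$ is then smooth. They extend to the stated class by approximation and induction on $k$. Since $\rho^2/T=T^{1/3}$, summation gives
\begin{equation}\label{B4}
\mathcal N_{H^2(\Omega)}(\mathcal SF)\le o(1)\,\mathcal N_{H^1(\Omega)}(F)\qquad\text{as }T\to0.
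\end{equation}

\step{4} \emph{The fixed point.} By \eqref{B1}, \eqref{B2}, \eqref{B3} and \eqref{B4}, the operator
\[
g\mapsto\partial_\nu(\mathcal S\mathcal Eg+\mathcal E\mathcal Jg)
\]
has norm at most $1/2$ on $\mathcal P$ when $T\le T_0$, for some $T_0>0$.

Let $v_0=\varphi Q$, where $Q$ is a polynomial. All these functions are holomorphic in one fixed complex neighborhood of $\overline\Omega$. By Cauchy's inequality, $\mathcal N_{H^2}(v_0)$ and $\mathcal N_{H^1}(\Delta v_0)$ are finite, after a reduction of $T_0$ that does not depend on $Q$. Hence there is a unique $g\in\mathcal P$ such that
\[
u=v_0+\mathcal S(\Delta v_0+\mathcal Eg)+\mathcal E\mathcal Jg\qquad\text{satisfies}\qquad\partial_\nu u=g.
\]
This function solves the heat equation, and its trace is $u_\Gamma=\mathcal Jg$. Therefore $\partial_tu_\Gamma+\partial_\nu u=0$ and $u_\Gamma(\cdot,T)=0$. Since $u\in L^2(0,T;H^2(\Omega))$ and $U\in H^1(0,T;\LL)$, we have $U(\cdot,t)=\e^{t\A}U(\cdot,0)$. Finally, $\Delta u(\cdot,0)=\Delta v_0$ and $v_0=0$ on $\Gamma$, so the linear map $Q\mapsto U(\cdot,0)$ is injective.
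\end{proof}

\section{Logarithmic convexity estimate}\label{sec5}

In this section $\delta=0$. Let $E_\Lambda$ be the span of the $\Phi_j$ with $\lambda_j\le\Lambda$. We deduce Theorem \ref{thmC} from a boundary spectral inequality that involves no time variable.

\begin{proposition}\label{spectral}
Let $\theta\in(1/2,1)$, and let $\Omega_0$ and $B$ be as in Theorem \ref{thmC}. There are a bounded smooth domain $\Omega$ with $\Omega\setminus B=\Omega_0\setminus B$ and a constant $C$ such that
\begin{equation}\label{SI}
\|U\|\le C\e^{4\Lambda^\theta}\|u\|_{L^2(\Gamma)}\qquad\text{for all }\Lambda\ge0,\ U\in E_\Lambda.
\end{equation}
\end{proposition}

We engrave on the boundary a sequence of shallow gratings, one for each dyadic value of $\Lambda$. A grating produces rapid oscillations in the trace of $u$. From their amplitudes we read the traces of $\Delta u,\Delta^2u,\dots$, which are the time derivatives of the boundary temperature.

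\begin{proof}
Write $\theta=\frac12+4\eta$.

\step{1} \emph{The domain.} After a first modification inside $B$, we may assume that $\Omega_0$ coincides with $\{x_N>0\}$ in a cylinder $\{|x'|<r_0,\ |x_N|<r_0\}\subset B$, with $r_0\le1$. In $\{|x'|<r_0/2\}$ choose disjoint balls of radii $5\rho_k$, where $\rho_k=ck^{-2}$ and $k\ge1$. Fix a function $0\le\chi_0\le1$ on $\R^{N-1}$, supported in $\{|x'|\le1\}$ and equal to $1$ for $|x'|\le1/2$, with $|\partial^\alpha\chi_0|\le C^{|\alpha|+1}|\alpha|!^2$.

To describe the $k$-th grating, take the center of the $k$-th ball as origin and set
\begin{gather*}
\rho=\rho_k,\qquad\chi=\chi_0(\cdot/\rho),\qquad\zeta=\chi_0(\cdot/(4\rho)),\qquad\Lambda=2^k,\qquad M=\Lambda^3,\\
\ell=\lceil\Lambda^{1/2+2\eta}\rceil,\qquad J=\lceil\Lambda^{1/2+3\eta}\rceil,\qquad\sigma=\exp(-\Lambda^{\theta}).
\end{gather*}
Let $\mathcal F$ be the family of profiles $\chi(x')\cos(\xi\cdot x')$ and $\chi(x')\sin(\xi\cdot x')$, with $\xi\in\mathbb Z^{N-1}$ and $|\xi|\le M$. Distribute the frequencies $\mu\in\{2M,4M,\dots,2MJ\,\#\mathcal F\}$ among the profiles, $J$ to each. Let $f_\mu$ be the profile that receives $\mu$, and define
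\[
g_k(x')=\sigma\sum_\mu f_\mu(x')\cos(\mu x_1).
\]
Each $C^j$ norm of $g_k$ is at most $\sigma$ times a power of $\Lambda$, so $\sum_kg_k$ converges in $C^\infty$. We define $\Omega$ in the cylinder by $x_N>\sum_{k\ge k_0}g_k(x')$, with $k_0$ large, and leave $\Omega_0$ unchanged elsewhere.

From now on $k$ is large and $g=g_k$. We write $O^*(a)$ for a quantity bounded by $\Lambda^Ca$, with $C$ independent of $k$. By \eqref{reg}, each $C^j(\overline\Omega)$ norm of $u$ is $O^*(\|U\|)$ for $U\in E_\Lambda$. In particular $\sum_{\lambda_j\le\Lambda}\phi_j^2=O^*(1)$, and so $\dim E_\Lambda=O^*(1)$. Note also that $\rho\ge c(\log\Lambda)^{-2}$.

\step{2} \emph{The trace of one eigenfunction.} Let $\phi=\phi_j$ with $\lambda=\lambda_j\le\Lambda$, and put $b(x')=\phi(x',g(x'))$ for $|x'|<5\rho$. Extend $\phi$ to $\R^N$ with $C^3$ norm $O^*(1)$. The equations $\partial_\nu\phi=\lambda\phi$ and $-\Delta\phi=\lambda\phi$ give, on the graph of $g$,
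\[
\partial_N\phi+\lambda\phi=\nabla'g\cdot\nabla'b+O^*(\sigma^2),\qquad\partial_N^2\phi=-\lambda b-\Delta'b+O^*(\sigma).
\]
By Taylor's formula, on $\{x_N=0\}$ we have
\begin{equation}\label{taylor}
\begin{gathered}
\phi=b+\lambda gb+O^*(\sigma^2),\qquad\partial_N\phi+\lambda\phi=Q+O^*(\sigma^2),\\
Q:=\operatorname{div}'(g\nabla'b)+(\lambda+\lambda^2)gb.
\end{gathered}
\end{equation}

For $|\xi|\ge M/2$, put $R=(|\xi|^2-\lambda)^{1/2}$ and
\[
v=\zeta(x')\,\zeta_1(x_N)\,\e^{-i\xi\cdot x'-Rx_N},
\]
where the fixed cutoff $\zeta_1$ equals $1$ on $[0,r_0/4]$ and vanishes beyond $r_0/2$. Green's formula reads
\begin{equation}\label{green}
\int_{x_N=0}(\partial_N\phi+R\phi)\,v\dd x'=\int_{x_N>0}\big(\phi\,(\Delta+\lambda)v-v\,(\Delta+\lambda)\phi\big)\dd x.
\end{equation}
We claim that the right side is $O^*(\sigma^2)$, uniformly in $\xi$. The function $(\Delta+\lambda)\phi$ vanishes except in $\{0<x_N<g\}$. This set has measure $O^*(\sigma)$, and the function is $O^*(\sigma)$ on it. In $(\Delta+\lambda)v$, the terms containing a derivative of $\zeta_1$ are bounded by $\e^{-c|\xi|}$.

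The remaining terms contain a derivative of $\zeta$, so they are supported in $\{2\rho\le|x'|\le4\rho\}$. For $\rho<|x'|<5\rho$ the boundary is flat, and every tangential derivative $\tilde\phi$ of $\phi$ satisfies the same equations as $\phi$. For a cutoff $0\le\vartheta\le1$ supported over this annulus, we have
\[
\int|\nabla(\vartheta\tilde\phi)|^2=\int\big(|\nabla\vartheta|^2+\lambda\vartheta^2\big)\tilde\phi^2+\lambda\int_{x_N=0}(\vartheta\tilde\phi)^2.
\]
The last integral is at most $2\|\vartheta\tilde\phi\|_{L^2}\|\nabla(\vartheta\tilde\phi)\|_{L^2}$. Hence
\[
\|\nabla(\vartheta\tilde\phi)\|_{L^2}\le C(\|\nabla\vartheta\|_\infty+\Lambda)\|\tilde\phi\|_{L^2(\operatorname{supp}\vartheta)}.
\]
Using $\Lambda$ nested cutoffs, we see that the tangential derivatives of $\phi$ of order $n\le\Lambda$ have $L^2$ norm at most $(C\Lambda/\rho)^n$ on the support in question. We integrate by parts $\Lambda$ times in the variable that corresponds to the largest component of $\xi$. The remaining terms are then bounded by
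\[
\Lambda^C|\xi|\Big(\frac{C\Lambda^2}{\rho|\xi|}\Big)^\Lambda\le\e^{-\Lambda}\le\sigma^2.
\]
This proves the claim.

Inserting \eqref{taylor} into \eqref{green}, we obtain
\begin{equation}\label{fourier}
\widehat{\zeta b}(\xi)=-\frac{\widehat Q(\xi)}{R-\lambda}-\lambda\,\widehat{gb}(\xi)+O^*(\sigma^2),\qquad|\xi|\ge M/2.
\end{equation}
In particular $\widehat{\zeta b}(\xi)=O^*(\sigma)$ for these $\xi$. Since $\zeta=1$ near the support of $\chi$ and $|\widehat\chi(\xi)|\le C\e^{-c\sqrt{\rho|\xi|}}$, convolution with $\widehat\chi$ gives
\begin{equation}\label{tail}
\widehat{\chi b}(\xi)=O^*(\sigma),\qquad\widehat{\chi\partial_1b}(\xi)=O^*(\sigma|\xi|),\qquad|\xi|\ge M.
\end{equation}

\step{3} \emph{What the grating measures.} Let $\mu$ be one of the frequencies of the grating. Expand $g\cos(\mu x_1)$ and $g\sin(\mu x_1)$ as sums of $\sigma\chi$ times exponentials. Except for the term $\frac\sigma2f_\mu$ in the first product, all these exponentials have frequencies of size between $M$ and $\Lambda^C$. By \eqref{tail},
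\begin{gather*}
\int gb\cos(\mu x_1)\dd x'=\frac\sigma2\int f_\mu b\dd x'+O^*(\sigma^2),\\
\int\operatorname{div}'(g\nabla'b)\cos(\mu x_1)\dd x'=\mu\int g\,\partial_1b\,\sin(\mu x_1)\dd x'=O^*(\sigma^2).
\end{gather*}
Take the real part of \eqref{fourier} at $\xi=\mu e_1$. Since $\frac{\lambda+\lambda^2}{R-\lambda}+\lambda=\lambda\frac{1+R}{R-\lambda}$, we find
\begin{equation}\label{measure}
\int\zeta b\cos(\mu x_1)\dd x'=-\frac{\sigma\lambda}2\,H\Big(\frac\lambda\mu,\frac1\mu\Big)\int f_\mu b\dd x'+O^*(\sigma^2),
\end{equation}
where
\[
H(w,z)=\frac{z+\sqrt{1-wz}}{\sqrt{1-wz}-w}.
\]

\step{4} \emph{Recovery of the time derivatives.} Suppose that $U=\sum a_j\Phi_j\in E_\Lambda$ satisfies
\begin{equation}\label{contra}
\|U\|=1,\qquad\|u\|_{L^2(\Gamma)}\le\sigma^2.
\end{equation}
We shall reach a contradiction for large $k$. Put $u_n=\sum a_j\lambda_j^n\phi_j$, so that $u_0=u$ and $\partial_\nu u_n=u_{n+1}$ on $\Gamma$. Fix $f\in\mathcal F$, write $b_j(x')=\phi_j(x',g(x'))$, and let
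\[
G(z)=\sum_ja_j\lambda_jH(\lambda_jz,z)\int fb_j\dd x'.
\]
This function is holomorphic and $O^*(1)$ for $|z|\le1/(4\Lambda)$. By \eqref{measure} and \eqref{contra}, it is $O^*(\sigma)$ at the $J$ points $1/\mu$, where $\mu$ runs over the frequencies given to $f$. These points lie in $(0,\Lambda^{-3})$, and their mutual distances are at least $\Lambda^{-C}$.

On the disc $|z|\le1/(20\Lambda)$, the Lagrange polynomial of $G$ at these points is bounded by $\Lambda^{CJ}\sigma\le\e^{-J}$. By Hermite's integral formula, the remainder is $O^*(4^{-J})$ there. So the Taylor coefficients of $G$ satisfy $|G_n|\le\Lambda^C(20\Lambda)^n\e^{-J}$.

On the other hand,
\[
G_n=\sum_{i=0}^nh_{n,i}\,m_i,\qquad m_i=\int f(x')\,u_{i+1}(x',g(x'))\dd x',
\]
where $h_{n,i}$ is the coefficient of $w^iz^{n-i}$ in $H$. As $H(w,0)=1/(1-w)$, we have $h_{n,n}=1$. For $|w|\le1-1/\Lambda$ and $|z|\le1/(2\Lambda)$, the denominator of $H$ has modulus at least $1/(2\Lambda)$, and so $|H|\le4\Lambda$. Cauchy's inequality gives $|h_{n,i}|\le(32\Lambda^2)^{n-i}$ for $i<n\le\ell$. Solving the triangular system and using $\ell\log\Lambda=o(J)$, we get
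\[
|m_n|\le\Lambda^C(64\Lambda^2)^n\e^{-J}\le\e^{-J/2},\qquad0\le n\le\ell.
\]

For $0\le n\le\ell+1$, consider the Fourier coefficients of $\chi(x')u_n(x',g(x'))$ on the cube $(-\pi,\pi)^{N-1}$. They are all at most $C\e^{-J/2}$. For $n=0$ this follows from \eqref{contra}. For $n\ge1$ it follows from the last display if $|\xi|\le M$, and from \eqref{tail} if $|\xi|>M$. The coefficients are also at most $\Lambda^{n+C}(1+|\xi|)^{-2N}$. Summing the geometric mean of the two bounds, we conclude that
\begin{equation}\label{jets}
|u_n|\le\e^{-J/5}\quad\text{on }\gamma_k=\{(x',g(x')):|x'|<\rho/2\},\qquad0\le n\le\ell+1.
\end{equation}

\step{5} \emph{Propagation to the interior.} As in \cite{Lin,LR}, introduce the function
\[
W(x,s)=\sum_ja_j\cosh\big(s\sqrt{\lambda_j}\big)\phi_j(x)=\sum_{n\ge0}\frac{s^{2n}}{(2n)!}u_n(x).
\]
It is harmonic in $\Omega\times\R$, and $|W|\le\Lambda^C\e^{|s|\sqrt\Lambda}$. Since $\Lambda/\ell^2\to0$, the terms with $n>\ell$ contribute at most $\e^{-2\ell}$ to $W$ and $\partial_\nu W$ when $|s|\le1$. With \eqref{jets}, this gives
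\[
|W|+|\partial_\nu W|\le\e^{-\ell}\quad\text{on }\gamma_k\times(-1,1).
\]

In the ball of $\R^{N+1}$ with center $0$ and radius $\rho/2$, the Laplacian of $\mathbf 1_{\Omega\times\R}W$ is the sum of a single and a double layer with these densities. Their Newtonian potential has $L^1$ norm at most $C\e^{-\ell}$ in the ball. Subtracting it leaves a harmonic function whose $L^1$ norm is at most $C\e^{-\ell}$ on the ball of radius $\rho/8$ about $-\frac\rho4e_N$.

A bounded number of applications of the three spheres inequality carries this smallness to the ball of radius $\rho/8$ about $\frac\rho4e_N$, where we return to $W$. Next we use $O(\log(1/\rho))$ balls of geometrically increasing radii along the $x_N$-axis, and then a bounded number of balls of fixed size. The resulting H\"older exponent is at least $c\rho^C$.

Let $d(x)=\operatorname{dist}(x,\Gamma)$ and
\[
\mathcal M(r)=\sup\{|W(x,s)|:x\in\Omega,\ d(x)\ge r,\ |s|\le r\}.
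\]
Fix $r_1\le1/2$ such that $\Omega$ has interior tangent balls of radius $2r_1$. We have shown that
\begin{equation}\label{start}
\mathcal M(r_1)\le\Lambda^C\exp\big(\sqrt\Lambda-c\rho^C\ell\big)\le\exp\big(-\Lambda^{1/2+\eta}\big).
\end{equation}

\step{6} \emph{Return to the boundary.} If $\Lambda^{-1}\le r'\le r\le r_1$ and $\mathcal M(r)\le1$, then
\begin{equation}\label{three}
\mathcal M(r')\le\Lambda^C\e^{2r\sqrt\Lambda}\mathcal M(r)^{r'/(8r)}.
\end{equation}
It suffices to consider $(x,s)$ with $r'\le d(x)<r$ and $|s|\le r'$. Let $x^*$ be the point at depth $2r$ on the normal line through $x$. The distance from $(x,s)$ to $(x^*,0)$ is at most $2r-r'/2$. The logarithm of the quadratic mean of $W$ over spheres centered at $(x^*,0)$ is a convex function of the logarithm of the radius. We apply this to the radii $r$, $2r-r'/4$ and $2r$, and then use the Poisson formula on the middle sphere. This gives \eqref{three}.

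Choose a geometric progression $r_1>\dots>r_{i_*}=\Lambda^{-(1+\eta)/2}$ with $r_i/r_{i+1}\le\Lambda^{\eta/2}$, where $i_*$ depends only on $\eta$. Both $r_i\sqrt\Lambda$ and $\log\Lambda$ are $o(r_{i+1}\Lambda^{1/2+\eta})$. So \eqref{start} and \eqref{three} give by induction
\[
\mathcal M(r_i)\le\exp\big(-16^{1-i}r_i\Lambda^{1/2+\eta}\big).
\]
With $r=r_{i_*}$, it follows that $|u|\le\exp(-c\Lambda^{\eta/2})$ on $\{d\ge r\}$. In the remaining layer, integration along the normals gives
\[
\int_{d<r}u^2\dd x\le Cr\|u\|_{L^2(\Gamma)}^2+Cr^2\|\nabla u\|_{L^2(\Omega)}^2\le C\sigma^4+C\Lambda^{-\eta}.
\]
Thus $\|U\|<1$ for large $k$, which contradicts \eqref{contra}.

We have proved that $\|U\|\le\e^{2\Lambda^\theta}\|u\|_{L^2(\Gamma)}$ on $E_\Lambda$ when $\Lambda=2^k$ and $k$ is large. Since the spaces $E_\Lambda$ increase with $\Lambda$, \eqref{SI} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
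We use the standard splitting into low and high frequencies \cite{AEWZ,PWX}. Take the domain of Proposition \ref{spectral} with $\theta=p/(p+1)$. The component of $U(\cdot,T)$ orthogonal to $E_\Lambda$ has norm at most $\e^{-\Lambda T}\|U^0\|$. By Young's inequality, $4\Lambda^\theta\le(1-\beta)\Lambda T+K'T^{-p}$. Hence \eqref{SI} gives
\[
\|U(\cdot,T)\|\le C\e^{K'/T^p}\Big(\e^{(1-\beta)\Lambda T}\|u(\cdot,T)\|_{L^2(\Gamma)}+\e^{-\beta\Lambda T}\|U^0\|\Big)
\]
for all $\Lambda\ge0$. Choose $\Lambda$ so that $\e^{\Lambda T}=\|U^0\|/\|u(\cdot,T)\|_{L^2(\Gamma)}$, or let $\Lambda\to\infty$ if the denominator is zero. Renaming the constants gives \eqref{logconv}.
\end{proof}

\section{Approximate impulse controllability}\label{sec6}

\begin{definition}
System \eqref{control} is \emph{approximately impulse controllable} if, for all $\Psi^0,\Psi^T\in\LL$ and $\varepsilon>0$, some $h\in L^2(\gamma)$ gives $\|\Psi(\cdot,T)-\Psi^T\|\le\varepsilon$.
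\end{definition}

\begin{theorem}\label{thmD}
Let $0<\tau<T$.
\begin{itemize}
\item[(i)] Let $\delta\ge0$. If $\gamma$ contains a nonempty open set that is nowhere analytic, then \eqref{control} is approximately impulse controllable.
\item[(ii)] Let $\delta=0$, let $\Gamma$ be real analytic, and let $T-\tau\le T_0$, with $T_0$ from Theorem \ref{thmB}. Then, even for $\gamma=\Gamma$, the closure of the set of states reachable from zero has infinite codimension.
\item[(iii)] Let $\delta=0$ and $\gamma=\Gamma$, and let $\Omega,p,\beta,C,K$ be as in Theorem \ref{thmC}. For all $\Psi^0\in\LL$ and $\varepsilon>0$ there is $h\in L^2(\Gamma)$ such that
\[
\|\Psi(\cdot,T)\|\le\varepsilon\|\Psi^0\|,\qquad\|h\|_{L^2(\Gamma)}\le\frac{C\e^{K/(T-\tau)^p}}{\varepsilon^{(1-\beta)/\beta}}\|\Psi^0\|.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Define $\mathcal O\colon\LL\to L^2(\gamma)$ by $\mathcal OU^0=u(\cdot,T-\tau)_{|\gamma}$. Formula \eqref{mild} reads $\Psi(\cdot,T)=\e^{T\A}\Psi^0+\mathcal O^*h$, and the orthogonal complement of the range of $\mathcal O^*$ is $\ker\mathcal O$. In case (i) this kernel is trivial by Theorem \ref{thmA}. In case (ii) it is infinite-dimensional by Theorem \ref{thmB}.

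For (iii) we follow the penalized duality argument of \cite[Section 4]{CGMZ1}. Put $\kappa=C\e^{K/(T-\tau)^p}\varepsilon^{-(1-\beta)/\beta}$. Let $\Theta\in\LL$ solve
\[
(\kappa^2\mathcal O^*\mathcal O+\varepsilon^2I)\Theta=-\e^{T\A}\Psi^0,
\]
and take $h=\kappa^2\mathcal O\Theta$. Then $\Psi(\cdot,T)=-\varepsilon^2\Theta$. Set
\[
S=\kappa^2\|\mathcal O\Theta\|_{L^2(\Gamma)}^2+\varepsilon^2\|\Theta\|^2=\kappa^{-2}\|h\|_{L^2(\Gamma)}^2+\varepsilon^{-2}\|\Psi(\cdot,T)\|^2.
\]
By \eqref{logconv} at time $T-\tau$,
\[
\|\e^{T\A}\Theta\|\le\|\e^{(T-\tau)\A}\Theta\|\le\big(\kappa\|\mathcal O\Theta\|_{L^2(\Gamma)}\big)^\beta\big(\varepsilon\|\Theta\|\big)^{1-\beta}\le S^{1/2}.
\]
Therefore $S=-\langle\Psi^0,\e^{T\A}\Theta\rangle\le\|\Psi^0\|S^{1/2}$. So $S\le\|\Psi^0\|^2$, which gives both bounds.
\end{proof}

\begin{remark}\label{generic}
On a generic smooth domain, assertion (i) applies to all $\gamma$, $\delta$, $\tau$ and $T$ at once. To see this, write smooth boundaries as normal graphs over a nearby compact analytic hypersurface $\Sigma$. The graph of $g\in C^\infty(\Sigma)$ is analytic near a point exactly when $g$ is. Fix a countable base of analytic coordinate balls $B_i$. A function that is analytic somewhere belongs to one of the closed sets
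\[
\{g:|\partial^\alpha g|\le n^{|\alpha|+1}|\alpha|!\text{ on }B_i\text{ for all }\alpha\},\qquad i,n\in\mathbb N.
\]
Each of these sets has empty interior, because one leaves it by adding a small bump function supported in $B_i$. By Baire's theorem, the nowhere analytic boundaries form a dense $G_\delta$ set.

An explicit example in the plane is the curve given in polar coordinates by
\[
r=1+\sum_{k\ge1}\e^{-2^{k/2}}\cos(2^k\vartheta).
\]
The Fourier coefficients do not decay exponentially, so the curve fails to be analytic at some angle. A shift of $\vartheta$ by $2\pi/2^j$ changes the series by a trigonometric polynomial. Hence the closed set of such angles is the whole circle.
\end{remark}

\section{Conclusions and Remarks}\label{sec7}

Whether one boundary impulse controls the heat equation depends on the analyticity of the boundary. On a nowhere analytic smooth boundary, it gives approximate controllability from every open set and in every time. For $\delta=0$ on an analytic boundary, it fails in small time even from the whole boundary. Both classes of domains are dense in the $C^\infty$ topology. For $\delta=0$, an arbitrarily small local modification also gives a logarithmic convexity estimate from the whole boundary, with a power of $1/T$ as close as one wishes to that of the interior estimate \eqref{interior}.

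Several questions remain. Theorem \ref{thmA} says nothing about the points outside the dense open set, and we have no general criterion for boundaries that are analytic on a dense open set but not everywhere. Theorem \ref{thmB} does not cover large times or $\delta>0$. On a ball, uniqueness fails for every $\delta$ and for any finite number of observation times, because each time imposes a single linear condition on radial solutions. We do not know which other analytic domains behave in this way. Finally, the domains of Theorem \ref{thmC} are specially constructed. It would be useful to find a quantitative measure of non-analyticity that determines the cost of a boundary impulse on a given domain.

\end{document}
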